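# POLYNOMIAL RATES OF DETERMINISTIC FIRST-ORDER METHODS ON ARBITRARY COMPACT CONVEX SETS, UP TO LOGARITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function with Lipschitz gradient over a known compact convex set $\Omega\subset\mathbb R^n$, counting only evaluations of the function and its gradient. The classical error bound $O(1/N^2)$ is optimal only for the worst sets. For an arbitrary set we use widths $\rho_j$, defined by splitting $\Omega$ repeatedly with slabs. If $\rho_j\le Aj^{-s}$ for all $j$, our algorithm has error $A^2N^{-1-2s}$ times the Lipschitz estimate, up to a factor polylogarithmic in $N$ and independent of $n$. Conversely, this rate for deterministic methods, with $A$ at least the diameter, forces this decay of the widths up to a logarithm. Every set has $s\ge1/2$. For irregular widths we prove upper and lower bounds that need not match. No bound on arithmetic cost is claimed.

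## 1. Introduction

Our subject is the problem
$$(P)\qquad \text{minimize } f(x)\quad\text{subject to } x\in\Omega,$$
where $\Omega\subset\mathbb R^n$ is compact and convex, with diameter $D>0$. The function $f$ is convex and differentiable, and its gradient has a Lipschitz constant $L^*$ on $\Omega$, unknown to our algorithm. Norms are Euclidean, $P_S$ is the projection onto $S$, $x^*$ is a solution and $f^*=f(x^*)$.

**The model:** an oracle call returns $f$ and $\nabla f$ at one point. The set is known, and computations involving only $\Omega$ and previous answers are free. We use this freedom for more than projections.

**Optimal methods:** Gonzaga, Karas and Rossetto [5, Theorem 2.6] extend a method of Nesterov [13] to (P) and obtain the error $O(1/N^2)$ in $N$ iterations without knowing $L^*$. Later methods attain the best worst-case constants [7, 19]. Obozov and Gasnikov [14] find the order of the complexity in each dimension when the solution is known to lie in a Euclidean ball.

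Other sets can be easier. Loginov et al. [9] obtain the rate $N^{-3}$ on the $\ell_1$ ball, and Martínez-Rubio et al. [11] treat $\ell_p$ balls, both up to logarithms. For Lipschitz functions, Bullins et al. [2] recall that the fat-shattering dimension gives a lower bound on general sets, and that Sridharan asked whether it determines the complexity.

In this paper we determine, up to logarithms, which polynomial rates deterministic methods can attain on *any* compact convex set (Corollaries 3.5 and 4.3). One algorithm attains all of them, and it always has the worst-case order $1/N^2$ of [5]. To our knowledge this characterization and the lower bound of Theorem 4.2 are new. For their particular sets, [9] and [14] have sharper logarithmic factors and implementable algorithms.

Section 2 reduces (P) to a game played on $\Omega$, and Section 3 gives two strategies for it. Section 4 proves the lower bound. Section 5 has two examples, one of which answers Sridharan's question negatively for deterministic methods.

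We first collect the tools. The letter $C$ denotes absolute constants, and $C_s$ denotes constants depending only on $s$.

### Known inequalities

Let $\xi$ be a standard Gaussian vector and $w(S)=\mathbb E\sup_{x\in S}\xi^Tx$.

- **(F1)** [10] A log-concave density gives probability at least $1/e$ to each half-space whose boundary contains its centroid. Its marginals are log-concave. A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$.
- **(F2)** [18] For unit vectors $g_1,\dots,g_N$, we have $\mathbb P(\max_i|g_i^T\xi|\le2)\ge\mathbb P(|\xi_1|\le2)^N\ge0.95^N$.
- **(F3)** [20] For compact convex $S\subset\mathbb R^r$ and $\sigma>0$,
$$(2\pi\sigma^2)^{-r/2}\int e^{-\operatorname{dist}(x,S)^2/(2\sigma^2)}dx\le e^{w(S)/\sigma}.$$
- **(F4)** [17] For a convex body $S\subset\mathbb R^r$, $\operatorname{vol}(S-S)\le4^r\operatorname{vol}(S)$.
- **(F5)** [15, Chapters 2 and 3] For a convex body $K=-K\subset\mathbb R^r$ with gauge $\|\cdot\|_K$, there is a symmetric positive definite $T$ with
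$$\mathbb E\|T\xi\|_K\le1,\qquad\mathbb E\sup_{x\in K}x^TT^{-1}\xi\le Cr\log(1+r).$$

### Splitting widths

For $\beta>0$ we define the *depth* $d_\beta(S)$ of a set recursively. The empty set has depth $-1$, and other sets have depth at least $0$. For $j\ge0$, we have $d_\beta(S)\ge j+1$ if and only if, for some unit vector $g$ and some $b\in\mathbb R$, both sets
$$S\cap\{g^Tx\le b\},\qquad S\cap\{g^Tx\ge b+\beta\}$$
have depth at least $j$. Depth $j$ is thus witnessed by a complete binary tree of height $j$, with a slab at each inner node and a point of $S$ at each leaf. This is the sequential fat-shattering dimension of [16], applied to linear functions.

Put $d(\beta)=d_\beta(\Omega)$ and
$$\rho_j=\sup\{\beta: d(\beta)\ge j\},\qquad 
\bar\rho_k=\frac1k\min\Big\{\sum_{j\le k}\rho_j,\ \sum_{k<j\le n}\rho_j\frac{\log(1+j)}{\log(1+k)}\Big\}.$$
The widths $\rho_j$ are nonincreasing, and $\rho_1=D$.

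**Lemma 1.1.** *(i) $d(\beta)\le4D^2/\beta^2$, and so $\rho_j\le2D/\sqrt j$.*
*(ii) For each $j$-dimensional subspace $F$, $\operatorname{vol}(P_F\Omega)^{1/j}\le40\rho_j$.*

*Proof.* (i) Reach a leaf point $X$ of a tree by fair coin tosses. The conditional means of $X$ form a martingale whose increments have norm at least $\beta/2$. For a tree of height $j$ this gives $j\beta^2/4\le\mathbb E\|X-\mathbb EX\|^2\le D^2$.

(ii) Let the volume be $(40\beta)^j>0$. Consider the uniform distribution on a convex subset of $P_F\Omega$ with volume at least $(10\beta)^j$. Gaussians maximize entropy for a given covariance, so some unit direction has standard deviation at least $10\beta/\sqrt{2\pi e}\ge2\beta$. Remove the open slab of width $\beta$ centered at the median in that direction. By (F1), each side keeps at least a quarter of the volume. Starting from $P_F\Omega$, this can be repeated to depth $j$, and the same slabs split $\Omega$. □

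### The cutting game

Fix $\delta>0$ and start from $S=\Omega$. In each round we name a *center* $z\in\mathbb R^n$, an opponent names a unit vector $g$, and $S$ becomes
$$S\cap\{x: g^T(x-z)\le-\delta\}.\tag{1.1}$$
Let $m(\delta)$ be the least number of rounds in which we can force $S$ to be empty. A strategy for us is a *center rule*.

The simplest rule starts at a point of $\Omega$ and replaces $z$ by $z-\delta g$. Each round reduces the squared distance from $z$ to every surviving point by at least $\delta^2$. Hence
$$m(\delta)\le1+\lfloor D^2/\delta^2\rfloor.\tag{1.2}$$

## 2. The algorithm

For $\varepsilon>0$ define
$$M(\varepsilon)=\min\{M\in\mathbb N: M\ge1,\ m(\sqrt{\varepsilon M})\le M\}.$$
By (1.2), $M(\varepsilon)\le1+D/\sqrt\varepsilon$. The algorithm works in phases, each of which plays one game and halves the target $\varepsilon$. The Lipschitz estimate is doubled when necessary, as in [5].

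**Routine 1.** *Projected gradient step from $y\in\Omega$*

```
x⁺ = P_Ω(y − ∇f(y)/L)
WHILE f(x⁺) > f(y) + ∇f(y)ᵀ(x⁺ − y) + (L/2)‖x⁺ − y‖²
    L = 2L,  x⁺ = P_Ω(y − ∇f(y)/L)
G = L(y − x⁺)
```

**Algorithm 1.**

```
Data: x₀ ∈ Ω, L = L₀ > 0
Apply Routine 1 at x₀ and set x = x⁺
FOR i = 1, 2, ...
    ε = εᵢ = D²/2ⁱ,  M = M(ε),  δ = √(εM),  τ = 1/(4M),  S = Ω
    Take a center rule that wins the game for δ within M rounds
    WHILE S ≠ ∅
        z = current center,  v = P_Ω(z),  y = x + τ(v − x)
        Apply Routine 1 at y
        IF f(x⁺) ≤ f(x) − τLε/2
            Descent: x = x⁺  (the game does not advance)
        ELSE
            ν = (z − v)/‖z − v‖  (ν = 0 if z = v),  h = G + ‖G‖ν
            Cut: play g = h/‖h‖ in (1.1)  (any unit g if h = 0)
```

An *iteration* is one use of Routine 1. It needs one gradient and two function values, all at feasible points. The doublings add at most $\max\{0,\lceil\log_2(L^*/L_0)\rceil\}$ function values to the whole run, and $L\le\bar L:=\max\{L_0,2L^*\}$ throughout.

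### 2.1. Analysis of the algorithm

We show that an iteration either reduces $f$ or yields a deep cut. Alternatives of this kind underlie accelerated level and cutting-plane methods [8, 9, 14]. The correction by $\nu$ follows Cutkosky and Orabona [3]. The first lemma is the usual gradient mapping inequality [13].

**Lemma 2.1.** *After Routine 1, for all $u\in\Omega$,*
$$f(x^+)\le f(u)+G^T(y-u)-\frac{\|G\|^2}{2L}.$$

*Proof.* The exit test and convexity give $f(x^+)\le f(u)+\nabla f(y)^T(x^+-u)+\|G\|^2/(2L)$. The optimality condition of the projection gives $\nabla f(y)^T(x^+-u)\le G^T(x^+-u)$. Now substitute $x^+=y-G/L$. □

**Lemma 2.2.** *A cut made while $f(x)-f^*>L\varepsilon$ does not remove $x^*$.*

*Proof.* Take $u=(1-\tau)x+\tau x^*$ in Lemma 2.1. Since $y-u=\tau(v-x^*)$, convexity gives
$$f(x^+)\le f(x)-\tau(f(x)-f^*)+\tau G^T(v-x^*)-\frac{\|G\|^2}{2L}.$$
The descent test failed, so
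$$\tau G^T(v-x^*)>\frac{\tau L\varepsilon}2+\frac{\|G\|^2}{2L}\ge\|G\|\sqrt{\tau\varepsilon}.$$
As $\sqrt{\varepsilon/\tau}=2\delta$, this says that $G^T(v-x^*)>2\delta\|G\|$.

The projection satisfies $\nu^T(v-x^*)\ge0$, and therefore $\nu^T(z-x^*)\ge\|z-v\|$. Consequently
$$h^T(z-x^*)\ge G^T(v-x^*)+G^T(z-v)+\|G\|\|z-v\|>2\delta\|G\|\ge\delta\|h\|.$$
Thus $h\ne0$, and $x^*$ satisfies the inequality in (1.1). □

### 2.2. Complexity

**Theorem 2.3.** *Phase $i$ takes at most $17M(\varepsilon_i)$ iterations and ends with $f(x)-f^*\le L\varepsilon_i\le\bar L\varepsilon_i$.*

*Proof.* By Lemma 2.1 with $u=x^*$, the initial step gives $f(x)-f^*\le LD^2/2$. So we may assume by induction that the phase starts with $f(x)-f^*\le2L'\varepsilon_i$, where $L'$ is the estimate at that moment.

Each descent gains at least $\tau L'\varepsilon_i/2$, so there are at most $4/\tau=16M$ descents. The center rule allows at most $M$ cuts.

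Suppose that $f(x)-f^*>L\varepsilon_i$ at the end. Since $f(x)$ never increases and $L$ never decreases, this inequality held at every cut of the phase. Lemma 2.2 then puts $x^*$ in the final set $S$, which is empty. □

**Remark:** The simple rule gives $M(\varepsilon_i)\le2D/\sqrt{\varepsilon_i}$. Summing over the phases, the error after $N$ iterations is always at most $C\bar LD^2/N^2$.

## 3. Enhanced center rules

We now bound $m(\delta)$ twice, once for each sum in $\bar\rho_k$.

**First rule: the leading widths.** The proof uses the symmetrization of [16] and the expert construction of [1]. It is close in spirit to the upper bounds for Lipschitz functions in [2], and we claim no priority for the technique.

**Lemma 3.1.** *If $\delta>\frac1k\sum_{j\le k}\rho_j$, then $m(\delta)\le Ck\log(1+k)$.*

*Proof.* Choose an integer $N\le Ck\log(1+k)$ with $N\ge k\ell$, where $\ell=\log_2(8N+4)$. Suppose that $m(\delta)>N$, and fix $\delta'$ strictly between $\frac1k\sum_{j\le k}\rho_j$ and $\delta$.

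*A random opponent.* Let $S$ be a position that cannot be won in $r\ge1$ rounds. For each $z\in\Omega$ there is a function $a(x)=g^T(x-z)+\delta$, with $\|g\|=1$, such that $S\cap\{a\le0\}$ cannot be won in $r-1$ rounds. Finitely many of the open sets $\{a>\delta'\}$ cover $\Omega$. By the minimax theorem, some distribution on these functions satisfies
$$\mathbb E\,a(x)\ge\delta'\quad\text{for all }x\in\Omega.\tag{3.1}$$
Fix such a distribution for each pair $(S,r)$.

Start from $(\Omega,N)$. In round $t$, draw independently two functions $a_t^0,a_t^1$ from the current distribution, and then a fair bit $\omega_t$. Play $a_t=a_t^{\omega_t}$, and call the other function $a'_t$. After $N$ rounds the position is nonempty. Select a point $X$ in it, as a function of $a_1,\dots,a_N$.

Given $a_1,\dots,a_N$, the function $a'_t$ still has the distribution of round $t$. So (3.1) gives $\mathbb E\,a'_t(X)\ge\delta'$. Also $a'_t(X)\le D$, because $a'_t\le0$ somewhere in $\Omega$. If $Z_\beta$ is the number of rounds with $a'_t(X)\ge\beta$, then
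$$N\delta'\le\int_0^D\mathbb EZ_\beta\,d\beta.\tag{3.2}$$

*Experts.* Fix $\beta\in(0,D]$. For a set $V$ and a function $a$, let $V^-=V\cap\{a\le0\}$ and $V^+=V\cap\{a\ge\beta\}$. The *guess* is the sign of the part with larger depth $d_\beta$, and is $-$ in case of a tie. If $V\ne\emptyset$, the other part has depth smaller than $d_\beta(V)$, by the definition of depth.

Each set $I\subset\{1,\dots,2N\}$ with $|I|\le d(\beta)$ defines an expert. It starts with $V=\Omega$ and reads the list $a_1^0,a_1^1,\dots,a_N^0,a_N^1$. At a position outside $I$ it outputs the guess and keeps $V$. At a position in $I$ it outputs the opposite sign and replaces $V$ by the corresponding part. There are at most $H=(2N+1)^{d(\beta)}$ experts.

For any list and any $x\in\Omega$, some expert outputs $-$ whenever $a(x)\le0$ and $+$ whenever $a(x)\ge\beta$. To find it, put a position in $I$ exactly when $x$ lies in the part opposite to the guess. Then $x$ stays in $V$, and each such position lowers the depth of $V$. Hence $|I|\le d(\beta)$.

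*Counting.* Fix an expert, and mark round $t$ if at least one of its two outputs in that round is $+$. These outputs are determined before $\omega_t$ is drawn. So in a marked round the played function receives $+$ with conditional probability at least $1/2$. The probability that at least $q$ rounds are marked while all played functions receive $-$ is therefore at most $2^{-q}$.

If $Z_\beta\ge q$, this event occurs for the expert that matches $X$. Thus $\mathbb P(Z_\beta\ge q)\le H2^{-q}$. Since $d(\beta)\ge1$,
$$\mathbb EZ_\beta\le\log_2H+2\le\ell\,d(\beta).$$
Together with $Z_\beta\le N$ and $\ell\le N/k$, this gives $\mathbb EZ_\beta\le(N/k)\min\{k,d(\beta)\}$. The integral of $\min\{k,d(\beta)\}$ equals $\sum_{j\le k}\rho_j$. Hence (3.2) contradicts the choice of $\delta'$. □

**Second rule: the trailing widths.** This rule takes centroids of a blurred copy of $\Omega$. Centroids of thickened sets are used in a similar way in [4].

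**Lemma 3.2.** *For every subspace $F$,*
$$m(\delta)\le1+C\Big(\dim F\,\log(1+D/\delta)+\frac{w(P_{F^\perp}\Omega)}\delta\Big).$$

*Proof.* Let $\sigma=\delta/2$. The function
$$q(x)=(2\pi\sigma^2)^{-n/2}e^{-\operatorname{dist}(x,\Omega)^2/(2\sigma^2)}$$
is log-concave. Call its integral $W$. Let $z_t$ be the centroid of $q$ restricted to $Q_{t-1}$, where $Q_0=\mathbb R^n$ and $Q_t=Q_{t-1}\cap\{g_t^T(x-z_t)\le0\}$. By (F1), $\int_{Q_N}q\le(1-1/e)^NW$.

Suppose that $u\in\Omega$ survives $N$ rounds. Then $u+\sigma\xi\in Q_N$ whenever $\max_t|g_t^T\xi|\le2$. Since $q$ dominates the density of $u+\sigma\xi$, (F2) gives $\int_{Q_N}q\ge0.95^N$. Therefore $1.5^N\le W$.

Finally, $\Omega$ lies in the product of $P_{F^\perp}\Omega$ and a cube of side $D$ in $F$. Replacing $\Omega$ by this product increases $W$ and makes the integral factor. Each coordinate of the cube contributes $1+D/(\sigma\sqrt{2\pi})\le1+D/\delta$, and (F3) bounds the remaining factor. □

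A good subspace is found by the dimension-halving argument of Milman and Pisier [12], here combined with Lemma 1.1.

**Lemma 3.3.** *For each $k\ge1$ there is a subspace $F$ with $\dim F\le4k$ and*
$$w(P_{F^\perp}\Omega)\le C\sum_{k<j\le n}\rho_j\log(1+j).$$

*Proof.* Start with $F=\operatorname{span}(\Omega-\Omega)$, for which $w(P_{F^\perp}\Omega)=0$. If $r=\dim F>4k$, apply (F5) in $F$ to $K=P_F(\Omega-\Omega)$. Let $t_1\ge\dots\ge t_r$ be the eigenvalues of $T$, and put $j=\lceil r/2\rceil$. Let $F_1$ be spanned by the first $j$ eigenvectors, and $F_2$ by the others.

By Markov's inequality, $T\xi\in2K$ with probability at least $1/2$. The density of $P_{F_1}T\xi$ is at most $(\sqrt{2\pi}\,t_j)^{-j}$. With (F4) we get
$$\tfrac12(\sqrt{2\pi}\,t_j)^j\le\operatorname{vol}(2P_{F_1}K)\le8^j\operatorname{vol}(P_{F_1}\Omega).$$
So $t_j\le C\rho_j$, by Lemma 1.1(ii).

Next, $P_{F_2}\preceq t_j^2T^{-2}$ on $F$. The mean of a convex function of a centered Gaussian vector increases with the covariance. Hence
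$$w(P_{F_2}\Omega)\le t_j\,\mathbb E\sup_{x\in K}x^TT^{-1}\xi\le Cr\rho_j\log(1+r)\le C\sum_{\lceil j/2\rceil<i\le j}\rho_i\log(1+i).$$
The last step holds because the sum has at least $r/6$ terms, each with $i>r/4$ and $\rho_i\ge\rho_j$.

Replace $F$ by $F_1$ and repeat until $\dim F\le4k$. Each replacement increases $w(P_{F^\perp}\Omega)$ by at most $w(P_{F_2}\Omega)$. The ranges of summation are disjoint subsets of $(k,n]$. □

**Theorem 3.4.** *Let $0<\varepsilon\le D^2$ and $\Lambda=\log(3D^2/\varepsilon)$. Let $\bar J(\varepsilon)$ be the least $k\ge1$ with $\bar\rho_k^2/k\le\varepsilon$. Then Algorithm 1 reaches $f(x)-f^*\le\bar L\varepsilon$ within $C\Lambda^2\bar J(\varepsilon)$ iterations.*

*Proof.* Let $k=\bar J(\varepsilon)$. Since $\bar\rho_j\le D$ for all $j$, we have $k\le\lceil D^2/\varepsilon\rceil$. Any $\delta>\sqrt{\varepsilon k}$ exceeds $\bar\rho_k$. Depending on which sum attains the minimum in $\bar\rho_k$, Lemma 3.1 or Lemmas 3.2 and 3.3 give
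$$m(\delta)\le Ck\big(\log(1+k)+\log(1+D/\delta)\big)\le Ck\Lambda.$$
If $M>2k$ and $\varepsilon'\ge\varepsilon/2$, this applies to $\delta=\sqrt{\varepsilon'M}$. Therefore
$$M(\varepsilon')\le C\Lambda\bar J(\varepsilon)\qquad\text{for all }\varepsilon'\ge\varepsilon/2.\tag{3.3}$$
The first phase with $\varepsilon_i\le\varepsilon$ has $i\le C\Lambda$ and $\varepsilon_i\ge\varepsilon/2$. Now apply Theorem 2.3. □

**Corollary 3.5.** *Let $s\ge1/2$, and assume that $\rho_j\le Aj^{-s}$ for all $j\ge1$. After any number $N\ge2$ of iterations, Algorithm 1 satisfies*
$$f(x)-f^*\le C_s\bar LA^2\,\frac{(\log N)^{2s+3}}{N^{2s+1}}.$$

*Proof.* Using the first sum when $s\le1$ and the second when $s>1$, we get $\bar\rho_k\le C_sAk^{-s}\log(1+k)$. Note that $A\ge\rho_1=D$. Put $t_i=A^2/\varepsilon_i$ and $\lambda_i=\log(3t_i)$. Then $\bar J(\varepsilon_i)\le C_s(t_i\lambda_i^2)^{1/(2s+1)}$, and (3.3) gives
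$$M(\varepsilon_i)\le C_s\big(t_i\lambda_i^{2s+3}\big)^{1/(2s+1)}.$$
These bounds grow at least geometrically. So if $i$ is the first unfinished phase, Theorem 2.3 yields $N^{2s+1}\le C_st_i\lambda_i^{2s+3}$, and the error is at most $2\bar LA^2/t_i$.

If $t_i\ge N^{2s+1}$, the claim follows at once. Otherwise $\lambda_i\le C_s\log N$, and it follows from the last inequality for $N^{2s+1}$. □

**Remarks:** The algorithm uses neither $A$ nor $s$. The bound of [5] depends on $\|x_0-x^*\|$ and can be smaller for a good starting point. Alternating the iterations of the two methods keeps both bounds at twice the cost. The same device keeps the linear rate of [5] for strongly convex functions.

## 4. Optimality

Resisting oracles usually draw on one fixed family of directions, such as the axes of a cube. In a tree, the directions depend on the path and need not be orthogonal, so an early query could reveal a deep node. We prevent this by giving up a logarithmic number of levels per query.

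**Lemma 4.1.** *Let $0<\beta\le D$, $N\ge0$ and*
$$d(\beta)\ge4(N+1)\log_2(3D/\beta).\tag{4.1}$$
*Let points $z_1,\dots,z_{N+1}\in\mathbb R^n$ be presented one at a time, adaptively. One can answer each $z_t$ with a vector $u_t$, orthogonal to $z_1,\dots,z_t$ and with $\|u_t\|\le1$, so that some $\bar x\in\Omega$ satisfies $u_t^T\bar x\le-\beta/4$ for all $t$.*

*Proof.* Take a tree of height $d=d(\beta)$. We maintain a set of its leaf points, initially all $2^d$ of them. Put $E_t=\operatorname{span}\{z_1,\dots,z_t\}$ and $B=\lceil2D\sqrt{N+1}/\beta\rceil$. Round $t$ has three steps.

*Fixing a coordinate.* If $E_t\ne E_{t-1}$, take a unit vector $q\in E_t$ orthogonal to $E_{t-1}$. Divide the range of $q^Tx$ on $\Omega$ into $B$ equal intervals, and keep the leaves in the most populated one. Any two retained leaves now differ by at most $\beta/(2\sqrt{N+1})$ in each coordinate of an orthonormal basis of $E_t$. Thus
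$$\|P_{E_t}(x-x')\|\le\beta/2.\tag{4.2}$$

*Choosing a node.* Suppose that $r\ge2$ leaves remain. Descend from the root, always to a child with at least as many retained leaves as its sibling. The $d$ abandoned children hold $r-1\ge r/2$ leaves in total. So at some node both children hold at least $r/(2d)$ leaves. Let $g$ be the normal of its slab, and put $u=g-P_{E_t}g$.

*Choosing a side.* By (4.2), $u^T(x'-x)\ge\beta/2$ for all retained $x$ under the lower child and $x'$ under the upper child. Hence either $u^Tx\le-\beta/4$ for all such $x$, or $u^Tx'\ge\beta/4$ for all such $x'$. In the first case, set $u_t=u$ and keep only the leaves under the lower child. In the second case, set $u_t=-u$ and keep only those under the upper child.

A round keeps at least a fraction $1/(2dB)$ of the leaves. By (4.1) and Lemma 1.1, $N+1\le d\le4D^2/\beta^2$. So $B\le5D^2/\beta^2$ and $2dB\le(3D/\beta)^4$. Then (4.1) gives $2^d\ge(2dB)^{N+1}$. This ensures that $r\ge2$ in every round and that some leaf $\bar x$ remains at the end. □

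These vectors are turned into a smooth function in the standard way [6].

**Theorem 4.2.** *Consider deterministic methods that may query anywhere in $\mathbb R^n$, applied to convex functions whose gradient is $L$-Lipschitz on $\mathbb R^n$, with $L$ known.*

*(i) If $0<\beta\le D$ and (4.1) holds, every method making $N$ calls has worst-case error at least $L\beta^2/(128(N+1))$ on $\Omega$.*

*(ii) Let $\varepsilon$ and $\Lambda$ be as in Theorem 3.4, and let $J(\varepsilon)$ be the least $j\ge1$ with $\rho_j^2/j\le\varepsilon$. A method that guarantees error at most $L\varepsilon$ with $N$ calls has $N+1\ge J(\varepsilon)/(256\Lambda)$.*

*Proof.* (i) Let $z_1,\dots,z_N$ be the queries and $z_{N+1}$ the output. Take $u_t$ from Lemma 4.1 and put $r=\beta/(16(N+1))$. Define
$$\varphi_t(x)=Lr\max_{i\le t}\{u_i^Tx-2r(i-1)\},\qquad f_t(z)=\min_x\Big\{\varphi_t(x)+\frac L2\|x-z\|^2\Big\}.$$
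Answer query $t$ according to $f_t$, and let $f=f_{N+1}$.

Each $f_t$ is a Moreau envelope, so it is convex with $L$-Lipschitz gradient $L(z-x_z)$, where $x_z$ is the minimizer above. Since $\varphi_t$ is $Lr$-Lipschitz, we have $\|x_z-z\|\le r$ and $\varphi_t-Lr^2/2\le f_t\le\varphi_t$.

For $i\ge t$ we have $u_i^Tz_t=0$, so $|u_i^Tx|\le r$ on the ball of radius $r$ around $z_t$. On this ball, term $t$ of the maximum dominates all later terms, and $\varphi_{N+1}=\varphi_t$. Hence $f$ and $f_t$ have the same value and gradient at $z_t$, and all the answers are correct for $f$.

Finally,
$$f(z_{N+1})\ge-(2N+\tfrac12)Lr^2\ge-Lr\beta/8,\qquad f^*\le\varphi_{N+1}(\bar x)\le-Lr\beta/4.$$
The error is at least $Lr\beta/8$, as claimed.

(ii) Suppose that $J(\varepsilon)>256\Lambda(N+1)$. Then $j=J(\varepsilon)-1$ exceeds $128\Lambda(N+1)$, and $\beta=\sqrt{\varepsilon j}$ is smaller than $\rho_j$. So $d(\beta)\ge j$. Since $\log_2(3D/\beta)\le1.5\Lambda$, condition (4.1) holds. Part (i) gives an error of at least $L\varepsilon j/(128(N+1))>L\varepsilon$. □

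We can now prove the converse of Corollary 3.5.

**Corollary 4.3.** *Let $s\ge1/2$ and $A\ge D$. Assume that for each $N\ge1$ some deterministic method making $N$ calls has worst-case error at most $LA^2/N^{2s+1}$ on $\Omega$, over the functions of Theorem 4.2. Then for all $j\ge1$,*
$$\rho_j\le C_sA\Big(\frac{\log(1+j)}j\Big)^s.$$

*Proof.* Suppose that $\rho_j>\beta=\kappa A(\log(1+j)/j)^s$, with $\kappa\ge1$. Then $4\log_2(3D/\beta)\le\ell:=c\log(1+j)$, where $c$ depends only on $s$.

Since $\beta<D\le A$, we have $j/\log(1+j)>\kappa^{1/s}$. So $j\ge4\ell$ if $\kappa\ge(4c)^s$. In that case $N=\lfloor j/\ell\rfloor-1$ satisfies (4.1) and $N\ge j/(2\ell)$. Theorem 4.2(i) gives $\beta\le16AN^{-s}$, and therefore $\kappa\le16(2c)^s$. In either case $\kappa$ is bounded in terms of $s$. □

**Comments:** Theorems 3.4 and 4.2 place the complexity at a single accuracy between $J(\varepsilon)$ and $\bar J(\varepsilon)$, up to logarithms. If $\bar\rho_k\le\kappa\rho_k$ for all $k$, then $\bar J(\varepsilon)\le\lceil\kappa^2\rceil J(\varepsilon)$.

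This holds with $\kappa=C\log^2(1+n)$ whenever the sequence $(j\rho_j)_{j\le n}$ is monotone, or first nondecreasing and then nonincreasing. Indeed, $\rho_j\le k\rho_k/j$ then holds throughout one of the two sums in $\bar\rho_k$.

When $j\rho_j$ has a deep valley, our bounds at a single accuracy can differ by more than logarithms, and we have not closed that gap. We also prove no lower bound for randomized methods.

## 5. Examples

**Boxes.** Let $\Omega=\{x:|x_i|\le i^{-s},\ i\le n\}$, with $s>1/2$. Splitting the first $j$ coordinates in turn shows that $\rho_j\ge2j^{-s}$ for $j\le n$.

For the reverse bound, let $X$ be a uniformly random leaf point of a tree of height $d(\beta)$, and put $Y=X+\beta\xi$. Given the earlier turns of the path, comparing $g^TY$ with $b+\beta/2$ predicts the next turn with error probability below $0.31$. Fano's inequality and the chain rule show that the mutual information of $X$ and $Y$ is at least $d(\beta)/C$. The Gaussian entropy bound shows that it is at most
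$$\frac12\sum_i\log\big(1+i^{-2s}/\beta^2\big)\le C_s\beta^{-1/s}.$$
Thus $\rho_j\le C_sj^{-s}$.

By Corollary 3.5 and Theorem 4.2(i), the best deterministic error on this box is $L/N^{2s+1}$ up to powers of $\log N$, for $N\ge2$ with $C_sN\log N\le n$. So every exponent above $2$ occurs for some box, while the bound of [5] has exponent $2$ for all of them.

**A set on which fixed directions fail.** Index the coordinates by the edges of a complete binary tree of height $H\ge2$. For a node $v$, let $x_v$ be $H^{-1/2}$ times the indicator vector of the path from the root to $v$. Let $\Omega$ be the convex hull of the points $\pm x_v$, with $v$ a leaf.

Here $D=2$ and $d(H^{-1/2})\ge H$. For large $H$, Theorem 4.2(i) applies with $N$ of order $H/\log H$. It gives an error of at least $L/(CN^2\log N)$, nearly as on a Euclidean ball.

Yet no fixed family of directions detects this. Let $F$ be a nonzero subspace of dimension at most $j$, and put $\zeta=P_F\xi$. Give each edge the variance of its coordinate of $\zeta$ as a weight. The weights sum to $\dim F$. Call a node *heavy* if the edges below it have total weight at least $1$. The root is heavy, the leaves are not, and each level has at most $j$ heavy nodes. So at most $2jH$ nodes can be the first non-heavy node on a path.

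For a leaf $l$ under such a node $v$,
$$|\zeta^Tx_l|\le|\zeta^Tx_v|+\|\zeta_{\text{below }v}\|.$$
The right side is a $2$-Lipschitz function of $\xi$ with mean at most $2$. Gaussian concentration gives $w(P_F\Omega)\le2+2\sqrt{2\log(2jH)}$.

Now consider a tree of height $j$, with slabs of width $\beta$, that uses a single slab on each level. The largest such $j$ is the ordinary fat-shattering dimension. Let $F$ be spanned by the normals. In the cutting game on $P_F\Omega$ with $\delta=\beta/2$, the opponent survives $j$ rounds by always keeping the side farther from the center. Lemma 3.2, applied to $P_F\Omega$ with the zero subspace, gives
$$\beta\le C\sqrt{\log(2jH)}\,/\,j.$$
Such trees would suggest a rate near $N^{-3}$, which is too optimistic by almost a factor $N$.

The same set settles the question recalled in [2] for deterministic methods. The function $\varphi_{N+1}/(Lr)$ from Theorem 4.2 is $1$-Lipschitz, agrees with $\varphi_t/(Lr)$ near $z_t$, and leaves an error of at least $\beta/8$. So accuracy of order $H^{-1/2}$ requires at least $H/(C\log H)$ calls, whereas the fat-shattering dimension at that scale is $O(\sqrt{H\log H})$.
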